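\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[When is an SDE a valid model of SGD?]{When is a Stochastic Differential Equation a valid model of Stochastic Gradient Descent?}
\author{Claude}
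\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic differential equation (SDE) models of stochastic gradient descent (SGD) are justified by a limit of vanishing step-size. Yet they are used at step-sizes of order $1/d$ in dimension $d$, where the noise does not vanish. We find a necessary and sufficient condition for their validity that covers this regime. For least squares and non-convex multi-index losses, under mild conditions on the residuals, the two trajectories can be coupled with an error negligible compared to the noise if and only if the inner product of two independent inputs satisfies a Lindeberg condition. No independence or Gaussianity is asked of the coordinates. On a training set of size $n$ the condition forces $n\gg d$, and we determine the optimal squared error. For a Gaussian design of polynomial size it is of order $1/\log(n/d)$ for Lipschitz losses, and of the same order up to a $\log\log$ factor for the square loss. For least squares we also bound the time-averaged error on every horizon, and the distance between the invariant measures, independently of the smallest eigenvalue. The proofs rest on a coupling that keeps the discrepancy between the two noises in a Gaussian vector independent of SGD.
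\end{abstract}

\section{Introduction}

Much of our intuition about SGD comes from another process, the SDE that has the same drift and the same noise covariance \cite{LTE}. Schertzer and Pillaud-Vivien \cite{SP} study this SDE for least squares. For step-sizes $\gamma<1/(3K)$, where $K$ bounds the squared norm of the inputs, they obtain rates of convergence and describe the invariant measure. They argue that the SDE reflects SGD quantitatively, and that its behaviour is decided by the existence of an interpolator rather than by the sample size. They also propose single- and multi-index models as the next step.

The consistency theorem behind this approach fixes the data and lets $\gamma\to0$, so that the noise disappears. It says nothing when $\gamma K$ is of order one. For isotropic inputs $K\asymp d$, and a unit of time then contains about $d$ steps, each along a single input. The SDE thus replaces a sum of $d$ vectors of $\R^d$ by a Gaussian vector. For one-hot inputs this is plainly wrong. The general central limit theorem of \cite{Zhai}, optimal up to a logarithm, gives here an error larger than the sum itself. Hence the question: \emph{for which data is the SDE a model of SGD, and how accurate is it?}

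\para{Purpose and contributions.} Normalize the input covariance so that its norm is at most one, and let $X,X'$ be two independent inputs. We show that the answer is given by the number
\[
\Lambda=\frac{\gamma}{K}\,\E\,|\ip{X}{X'}|^3 .
\]
Theorem~\ref{thm:criterion} states that the SDE is valid if and only if $\Lambda\to0$. The theorem is non-asymptotic, allows non-convex losses, and compares the whole trajectories of the two predictors. The small step-size limit and the high-dimensional limit are two ways of making $\Lambda$ small. The sufficient part extends to general smooth models (Theorem~\ref{thm:general}).

The sample size turns out to matter. On every non-degenerate training set, the relative squared error is at least of order $\gamma K/\log(e+n/K)$ (Theorem~\ref{thm:training}). For Gaussian designs our coupling attains this order (Corollary~\ref{cor:gaussian}). So the SDE becomes valid as soon as $n/d\to\infty$, however slowly, but no polynomial sample size makes it polynomially accurate.

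Finally, for least squares we remove the time horizon. Theorem~\ref{thm:ls} compares the two processes over any number of passes, and compares their invariant measures, with no dependence on the condition number.

\para{Further related work.} For small step-sizes, weak error bounds are proved in \cite{LTE}, and uniformly in time under strong convexity in \cite{FGLLL,LW}. Couplings are constructed in \cite{CYBJ}, for step-sizes small with respect to the dimension, and in \cite{FDD}, where the error involves the distance from a single noise increment to a Gaussian. Recent Gaussian approximations for small step-sizes include \cite{KW,Seo}. Experiments on the validity of the SDE at practical step-sizes are reported in \cite{LMA}.

At step-sizes of order $1/d$, the existing results concern summary statistics, under Gaussian or delocalization assumptions on the data \cite{BGJ,PPAP,CPPS,GPFD}. The closest work is that of Fan and Wang \cite{FW}. For inputs with independent entries and fixed $n/d$, they derive the limits of the coordinate-separable observables of SGD and of the SDE in multi-index models. These limits differ in general, and they reduce to the same equation if one then lets $n/d\to\infty$. To our knowledge, no earlier result gives a pathwise coupling in this regime, a criterion for general data, or the optimal rate.

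On the technical side, replacing one summand by a Gaussian under a Gaussian smoothing is the method of Zhai \cite{Zhai}; see \cite{EMZ,MS} for refinements and sequential versions. Hermite expansions of smoothed Wasserstein distances appear in \cite{CNW}, and we use an inequality of Peyre \cite{Pey}. Our coupling reuses one smoothing variable along the whole trajectory. This is close in spirit to the intertwinings of \cite{RP} and to the Gaussian fixed point walk of \cite{LSS}.

\para{Organisation of the paper.} Section~\ref{sec:setup} defines the two dynamics and the error. Section~\ref{sec:criterion} contains the criterion and the coupling. Section~\ref{sec:training} treats the training loss, and Section~\ref{sec:ls} the long-time behaviour of least squares. All proofs are in the Appendix.

\section{Set-up: SGD and its continuous model}\label{sec:setup}

\subsection{The learning problem: population and empirical losses}
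Let $Z=(X,Y)\in\R^d\times\R$ have law $\rho$. The law is arbitrary, and we speak of a \emph{training set} when $\rho=\frac1n\sum_{i=1}^n\delta_{(x_i,y_i)}$. The parameter is a matrix $\theta\in\R^{d\times q}$, equipped with the Frobenius norm, and the loss is $L(\theta)=\E f(\theta^\top X,Y)$. With $\phi(u,y)=\nabla_uf(u,y)\in\R^q$, the gradient on one sample and its mean are
\[
g(\theta,(x,y))=x\,\phi(\theta^\top x,y)^\top,\qquad \bar g(\theta)=\E g(\theta,Z)=\nabla L(\theta).
\]
We call $\phi$ the \emph{residual}, and write $\Sigma=\E[XX^\top]$.

\begin{assumption}\label{ass}
Almost surely $\|X\|^2\le K$, with $K\ge1$. Moreover $0\neq\Sigma\preceq I$ and $\gamma K\le1$. The map $\phi(\cdot,y)$ is $1$-Lipschitz for every $y$, and $\E|\phi(0,Y)|^2<\infty$.
\end{assumption}

The bounds on $\Sigma$ and on the Lipschitz constant only fix the units. Least squares is the case $q=1$, $\phi(u,y)=u-y$. The residual is bounded for the logistic and Huber losses. It is also bounded for a two-layer $\tanh$ network with $q$ neurons, fixed output weights, square loss and bounded labels, which is a non-convex problem.

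\subsection{The two dynamics}
Both dynamics start from the same deterministic $\theta_0$. Given independent samples $Z_0,Z_1,\dots$ of law $\rho$, they are
\begin{align}
\theta_{k+1}&=\theta_k-\gamma\, g(\theta_k,Z_k),\label{eq:sgd}\\
d\Theta_t&=-\bar g(\Theta_t)\,dt+\sqrt\gamma\,\sigma(\Theta_t)\,dB_t,\qquad \sigma(\theta)\sigma(\theta)^\top=\Cov g(\theta,Z).\label{eq:sde}
\end{align}
Step $k$ corresponds to time $t_k=\gamma k$. As in \cite{GKK}, we take for $B$ a cylindrical Brownian motion of $L^2(\rho)$, and set $\sigma(\theta)\psi=\E[(g(\theta,Z)-\bar g(\theta))\psi(Z)]$. Then
\begin{equation}\label{eq:siglip}
\|\sigma(\theta)-\sigma(\theta')\|_{\HS}^2\le\E\|g(\theta,Z)-g(\theta',Z)\|^2,
\end{equation}
so \eqref{eq:sde} has a unique strong solution. Its law does not depend on the choice of the square root. For least squares, it is the model of \cite{SP}, both online and on the training loss.

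\subsection{The error and the Lindeberg ratio}
For $A\succeq0$, write $\|v\|_A^2=\ip{v}{Av}$, and let $\W_A$ be the quadratic Wasserstein distance for this seminorm. We compare parameters through their predictions, that is, in the seminorm $\|\theta\|_\Sigma^2=\E|\theta^\top X|^2$. For $T\ge1$, define
\[
\Err_T=\frac1{\gamma K}\,\inf\ \max_{k\le T/\gamma}\E\|\theta_k-\Theta_{t_k}\|_\Sigma^2,
\qquad
\Err_T^\circ=\frac1{\gamma K}\max_{k\le T/\gamma}\W_\Sigma^2(\theta_k,\Theta_{t_k}),
\]
where the infimum is over all couplings of the two processes. The second quantity only compares the laws at fixed times, and $\Err^\circ_T\le\Err_T$.

The normalization $\gamma K$ is the size of the noise. With residuals of order one, the noise accumulated in a unit of time has squared norm $O(\gamma K)$, and this order is attained for isotropic inputs in high dimension. Thus $\Err_T\to0$ means that the SDE reproduces the fluctuations of SGD, and not only its drift.

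Throughout, a prime on a random variable denotes an independent copy. We set
\[
\Lambda=\frac\gamma K\,\E|\ip{X}{X'}|^3,\qquad
\omega(\Lambda)=\Lambda^{1/4}+\frac{\gamma K}{\log(e/\Lambda)} .
\]
Since $\E\ip{X}{X'}^2=\Tr\Sigma^2\le K$, we have $0<\Lambda\le\gamma K\le1$. The function $\omega$ is increasing on $(0,1]$, and $\omega(\Lambda)\le C/\log(e/\Lambda)$.

\section{Validity of the continuous model}\label{sec:criterion}

\subsection{A necessary and sufficient condition}
Let $\phi_0=\phi(\theta_0^\top X,Y)$ be the initial residual. To allow unbounded residuals, we introduce
\[
\tau_R=\max_{k\le T/\gamma}\E\big(|\phi(\theta_k^\top X,Y)|-R\big)_+^2,
\]
where $(X,Y)$ is independent of $\theta_k$.

\begin{theorem}\label{thm:criterion}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\bfseries(\roman*)]
\item \textbf{Sufficiency.} There is $C=C(T,q)$ such that, for every $R>0$,
\[
\Err_T\le C\big(R^2\omega(\Lambda)+\tau_R\big).
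\]
In particular, $\Err_T\le C\,\omega(\Lambda)$ if $|\phi|\le1$.
\item \textbf{Necessity.} Assume that $|\phi_0|\le1$ and $\E[|\phi_0|^2\,|\,X]\ge\kappa^2>0$ almost surely. There is $c=c(\kappa,q)>0$ such that
\[
\Err^\circ_T\ge c\,\Lambda^8-\gamma^2 .
\]
\end{enumerate}
Consequently, consider a sequence of problems satisfying the hypothesis of \textup{(ii)}, with $T,q,\kappa$ fixed, $\gamma\to0$ and $\lim_{R\to\infty}\limsup\tau_R=0$. Then
\[
\Err_T\to0\iff\Err_T^\circ\to0\iff\Lambda\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:criterion}. The condition $\gamma\to0$ is automatic when $K\to\infty$. The condition on $\tau_R$ is void for bounded residuals. For least squares with $|\phi_0|\le1$, we show there that
\begin{equation}\label{eq:taulsq}
\tau_R\le\sup_{\|v\|^2\le T}\E\big(|\ip{v}{X}|+1-R\big)_+^2,
\end{equation}
so it is enough that the variables $\ip{v}{X}^2$, $\|v\|\le1$, be uniformly integrable.

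When $\gamma K$ is of order one, $\Lambda\to0$ is equivalent to the Lindeberg condition
\[
K\,\mathbb P\big(|\ip{X}{X'}|>\varepsilon K\big)\to0\qquad\text{for every }\varepsilon>0 .
\]
Indeed, if $P_\varepsilon$ denotes the left-hand side, then $\varepsilon^3P_\varepsilon\le\Lambda/(\gamma K)\le\varepsilon+P_\varepsilon$. In words, \emph{a test input must be almost orthogonal to each of the inputs that SGD sees in a unit of time}. This condition on one scalar variable makes the whole trajectory close to a diffusion.

\begin{example}[Sparse inputs]
Let $X$ have $s$ non-zero entries, at uniformly chosen positions, equal to $\pm\sqrt{d/s}$ with independent symmetric signs. Take $K=d$ and $\gamma=1/d$. Then $\ip{X}{X'}$ is a multiple of $d/s$, its second moment is $d$, and its fourth moment is at most $d^3/s^2+3d^2$. Hence $1/s\le\Lambda\le1/s+\sqrt{3/d}$. For bounded non-degenerate residuals, the SDE is valid if and only if $s\to\infty$, at any speed.
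\end{example}

\subsection{The coupling}
The construction does not use the form of $g$. In this subsection, $g:\R^D\times\mathcal Z\to\R^D$ is any measurable map, $\mathcal Z$ is a Polish space, and $g(\theta,\cdot)\in L^2(\rho)$. Let $\tilde g$ be a bounded measurable approximation of $g$, and let $\tilde\sigma$ be the associated noise operator. The centered step of $\tilde g$ is
\[
J(\theta,z)=-\gamma\big(\tilde g(\theta,z)-\E\tilde g(\theta,Z)\big).
\]
A single step is far from Gaussian, but it can be close to Gaussian once blurred. Fix $\delta>0$ and a matrix $M\succ0$. Let $H\sim\mathcal N(0,\delta^2I)$ be independent of $Z$, and put
\[
w_M=\sup_\theta\ \W_M\Big(J(\theta,Z)+H,\ \mathcal N\big(0,\delta^2I+\Cov J(\theta,Z)\big)\Big).
\]

\begin{proposition}\label{prop:coupling}
There is a filtration $(\mathcal F_t)$, an $(\mathcal F_t)$-Brownian motion $B$, and random variables $Z_k,H_k,\zeta_k$ such that $\theta_k$, $H_k$ and $\zeta_{k-1}$ are $\mathcal F_{t_k}$-measurable and the following hold.
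\begin{enumerate}[label=\textup{(\alph*)}]
\item The $Z_k$ are independent, with law $\rho$.
\item $H_k$ has law $\mathcal N(0,\delta^2I)$ and is independent of $(Z_0,\dots,Z_{k-1})$.
\item With $G_k=\sqrt\gamma\,\tilde\sigma(\theta_k)(B_{t_{k+1}}-B_{t_k})$, we have
\begin{equation}\label{eq:identity}
J(\theta_k,Z_k)+H_{k+1}=G_k+H_k+\zeta_k,\qquad \E\|\zeta_k\|_M^2\le w_M^2 .
\end{equation}
\end{enumerate}
\end{proposition}

The vector $H_k$ is a buffer. It receives the Brownian increment and releases an SGD step, and by (b) it is then ready to be used again. When \eqref{eq:identity} is summed over $k$, the buffers telescope, so the blur is paid for only once. It remains to bound $w_M$.

\begin{lemma}\label{lem:onestep}
Let $J$ be a bounded centered random vector with covariance $\Gamma$, and assume that $\Tr\Gamma^2\le1/2$. Let $H\sim\mathcal N(0,I)$ be independent of $J$. For every $M\succ0$,
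\[
\W_M^2\big(J+H,\mathcal N(0,I+\Gamma)\big)\le4e^{\Tr\Gamma/2}\Big(\sum_{j\ge3}\frac1{j!}\,\E\big[\ip{J}{MJ'}\ip{J}{J'}^{j-1}\big]+\Tr\Gamma^2\,\Tr(\Gamma M\Gamma)\Big).
\]
\end{lemma}

The series involves inner products of independent copies, so it can be very small even when $\|J\|$ is larger than the blur. Together, these two statements give the following theorem, of which Theorem~\ref{thm:criterion}(i) is a special case.

\begin{theorem}[General models]\label{thm:general}
Let $K\ge1$ and $\gamma K\le1$, and let $0\preceq A\preceq I$ with $\Tr A\le qK$. Assume that, for all $\theta,\theta'$,
\begin{equation}\label{eq:H}
\|\bar g(\theta)-\bar g(\theta')\|^2\le\|\theta-\theta'\|_A^2,\qquad
\gamma\,\E\|g(\theta,Z)-g(\theta',Z)\|^2\le\|\theta-\theta'\|_A^2 .
\end{equation}
Let $R>0$, $\Lambda\in(0,1]$ and $\tau\ge0$ be such that, for all $\theta$ and all $k\le T/\gamma$,
\[
\|\tilde g(\theta,Z)\|^2\le R^2K,\qquad
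\frac\gamma K\E|\ip{\tilde g(\theta,Z)}{\tilde g(\theta,Z')}|^3\le R^6\Lambda,\qquad
\E\|(g-\tilde g)(\theta_k,Z)\|^2\le K\tau .
\]
Then \eqref{eq:sgd} and \eqref{eq:sde} can be coupled so that
\[
\max_{k\le T/\gamma}\E\|\theta_k-\Theta_{t_k}\|_A^2\le C(T,q)\,\gamma K\big(R^2\omega(\Lambda)+\tau\big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:coupling} to \ref{app:general}. No convexity, ellipticity or higher smoothness is needed: it is enough that the gradients on two independent samples be nearly orthogonal. Taking $A=I$ shows that Theorem~\ref{thm:criterion}(i) also holds in Euclidean norm when $d=O(K)$.

\section{SGD on the training loss}\label{sec:training}

On a training set, $X=X'$ with probability at least $1/n$. If $\|x_i\|^2\asymp K$, this gives $\Lambda\gtrsim\gamma K\cdot K/n$, so that validity at $\gamma K\asymp1$ requires $n\gg K$. In particular, the SDE is not valid at such step-sizes for overparametrized data with a well-conditioned Gram matrix, where $K\asymp n$. Quadratic observables may still agree, as they do in \cite{PPAP}.

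The lower bound can be made much stronger. Set
\[
\ell=\log(e+n/K).
\]

\begin{theorem}\label{thm:training}
Let $\rho$ be any training set of size $n$ satisfying Assumption~\ref{ass}. Assume that $|\phi_0|\le1$ and $\E[|\phi_0|^2\|X\|_\Sigma^2]\ge\kappa^2K$ with $\kappa>0$. There is $c=c(\kappa,q)>0$ such that, if $\ell\le cK$,
\[
\Err_T^\circ\ge c\,\frac{\gamma K}{\ell}.
\]
\end{theorem}

One of the modelling principles of \cite{SP} is that the noises of SGD and of the SDE should span the same space. The theorem comes from the failure of this principle over several steps. In $m$ steps, SGD moves in the span of $m$ inputs. A Gaussian increment is far from all these spans as long as $m$ is a small multiple of $K/\ell$.

Our coupling shows that, for generic data, there is no larger obstruction.

\begin{corollary}\label{cor:gaussian}
Fix $\alpha\ge1$, $\bar\gamma\in(0,1]$, $\kappa>0$, $q$ and $T$. Let $d\le n\le d^\alpha$, $K=d$ and $\gamma=\bar\gamma/d$, and let $x_1,\dots,x_n$ be independent with law $\mathcal N(0,I_d/9)$. With probability tending to one as $d\to\infty$, the following holds for all labels, all $1$-Lipschitz residuals and all $\theta_0$ such that $\kappa\le|\phi(\theta_0^\top x_i,y_i)|\le1$ for every $i$.
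\begin{enumerate}[label=\bfseries(\roman*)]
\item \textbf{Bounded residuals.} If $|\phi|\le1$, then
\[
\frac{c}{\log(e+n/d)}\le\Err_T^\circ\le\Err_T\le\frac{C}{\log(e+n/d)} .
\]
\item \textbf{Least squares.} If $\phi(u,y)=u-y$, the same holds with the upper bound multiplied by $1+\log\log(e+n/d)$.
\end{enumerate}
The constants $c,C>0$ depend only on the fixed parameters.
\end{corollary}

The factor $1/9$ only ensures that $\Sigma\preceq I$. Both results are proved in Appendix~\ref{app:training}.

\section{Least squares in the long run}\label{sec:ls}

The constants above grow with $T$, whereas the results of \cite{SP} concern large times and possibly tiny eigenvalues. We now take $\phi(u,y)=u-y$. Restricting to the span of the inputs, we assume that $\Sigma$ is invertible. Let
\[
\theta_*=\Sigma^{-1}\E[YX],\qquad \xi=Y-\ip{\theta_*}{X}.
\]
Synchronous coupling shows that both dynamics contract in Wasserstein distance. Their laws therefore converge to unique invariant measures, $\pi_*$ for SGD and $\rho_*$ for the SDE. The ratio adapted to long times is
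\[
\Lambda_\infty=\min\Big\{\gamma K,\ \frac\gamma K\sqrt{d\,\E\ip{X}{X'}^4}\Big\}.
\]
By the Cauchy--Schwarz inequality, $\Lambda\le\Lambda_\infty$. Since $|\ip{X}{X'}|\le K$, also $\Lambda_\infty^2\le\gamma d\,\Lambda$. The two ratios therefore vanish together when $\gamma d=O(1)$. For $p\ge2$, write $\|\cdot\|_p$ for the $L^p$ norm and put
\[
\mathsf R_p=p\,\|\xi\|_p+\sup_{\|v\|\le\|\theta_0-\theta_*\|}\|\ip{v}{X}\|_p .
\]

\begin{theorem}\label{thm:ls}
Let Assumption~\ref{ass} hold and let $p\ge2$. Below, $C$ is a universal constant.
\begin{enumerate}[label=\bfseries(\roman*)]
\item \textbf{All horizons.} There is a coupling such that, for every $N\ge1$,
\[
\frac1N\sum_{k<N}\E\|\theta_k-\Theta_{t_k}\|_\Sigma^2\le C\,\mathsf R_p^2\,\gamma K\,\omega(\Lambda_\infty)^{1-2/p}.
\]
\item \textbf{Invariant measures.} We have
\[
\W_\Sigma^2(\pi_*,\rho_*)\le C\,p^2\|\xi\|_p^2\,\gamma K\,\omega(\Lambda_\infty)^{1-2/p}.
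\]
\item \textbf{The error on a noisy training set persists.} Let $\rho$ be a training set of size $n$ with $\E\xi^2\le1$ and $\E[\xi^2\mathbf 1_{|\xi|\le1}\|X\|_\Sigma^2]\ge\kappa^2K$, where $\kappa>0$. There is $c=c(\kappa)>0$ such that, if $\gamma K\le c$ and $\ell\le cK$, then every coupling satisfies
\[
\liminf_{N\to\infty}\frac1N\sum_{k<N}\E\|\theta_k-\Theta_{t_k}\|_\Sigma^2\ge c\,\frac{(\gamma K)^2}{\ell}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ls}. Suppose that $|\xi|\le1$ and $\theta_0=\theta_*$, and write $\omega=\omega(\Lambda_\infty)$. The choice $p=2+\log(2/\omega)$ turns the bounds in (i) and (ii) into $C\gamma K\,\omega\log^2(2e/\omega)$. Since $\Lambda_\infty\le\gamma K$, the relative error tends to zero with $\gamma K$, uniformly over the dimension, the spectrum and the sample size.

Suppose moreover that the hypotheses of (iii) hold, that $\gamma K$ is a fixed constant, and that $\Lambda_\infty$ is at most a constant times a power of $K/n$. The last property holds for the design of Corollary~\ref{cor:gaussian}. Then the optimal long-run error lies between $c/\ell$ and $C\log^2(e\ell)/\ell$.

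\para{The tails are not transferred.} The proof uses the following moment bound on SGD.

\begin{lemma}\label{lem:moments}
Let $X$ be independent of $\theta_k$. For every $k\ge0$ and $p\ge2$,
\[
\|\ip{X}{\theta_k-\theta_*}\|_p\le(p-1)\sqrt{\gamma K}\,\|\xi\|_p+\sup_{\|v\|\le\|\theta_0-\theta_*\|}\|\ip{v}{X}\|_p .
\]
\end{lemma}

On a training set, $\pi_*$ thus has moments of all orders, whereas $\rho_*$ has heavy tails in the noisy setting of \cite{SP}. Theorem~\ref{thm:ls} justifies the SDE for the bulk of the invariant measure. Its heavy tails, in this range of step-sizes, belong to the model and not to the algorithm.

\section{Conclusion and Perspectives}

The validity of the SDE model is decided by the inner products between inputs, and on a generic training set its accuracy is logarithmic in the sample size. Several points remain open. For the square loss, our upper and lower bounds differ by powers of $\log\log(n/d)$. The exponents $1/4$ and $8$ in Theorem~\ref{thm:criterion} have not been optimized, and in fixed dimension the classical methods give better rates. Our lower bounds concern trajectories and laws at finite times. We have no matching bound for $\W_\Sigma(\pi_*,\rho_*)$, which could be much smaller than the pathwise error. Finally, it would be valuable to verify the hypotheses of Theorem~\ref{thm:general} for deep networks.

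\clearpage
\appendix

\begin{center}{\Large\textsc{Organization of the Appendix}}\end{center}

\medskip
Appendix~\ref{app:A} builds the coupling and proves Theorems~\ref{thm:general} and \ref{thm:criterion}. Appendix~\ref{app:training} proves the results on the training loss. Appendix~\ref{app:ls} treats least squares in the long run. The constants $c,C$ may change from line to line, and have the dependencies allowed by the statement being proved.

\section{Validity of the continuous model: proofs of Section~\ref{sec:criterion}}\label{app:A}

\subsection{The coupling}\label{app:coupling}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Let $\nu_\theta=\mathcal N(0,\delta^2I+\Cov J(\theta,Z))$. Choose a $\W_M$-optimal coupling of $\nu_\theta$ with the law of $J(\theta,Z)+H$. This choice can be made measurably in $\theta$ \cite[Corollary 5.22]{Vil}. Glue it with the conditional law of $(Z,H)$ given $J(\theta,Z)+H$. We obtain the law of a triple $(O,Z,H)$ such that
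\[
O\sim\nu_\theta,\qquad (Z,H)\sim\rho\otimes\mathcal N(0,\delta^2I),\qquad \E\|J(\theta,Z)+H-O\|_M^2\le w_M^2 .
\]
Let $P(\theta,o;\cdot)$ be the conditional law of $(Z,H)$ given $O=o$.

Take independently a Brownian motion $B$, a vector $H_0\sim\mathcal N(0,\delta^2I)$, and uniform variables $\upsilon_0,\upsilon_1,\dots$. Let $\mathcal F_t$ be generated by $H_0$, by $(B_s)_{s\le t}$ and by the $\upsilon_k$ with $t_{k+1}\le t$. Suppose that $Z_0,\dots,Z_{k-1}$ and $H_k$ have been constructed, are $\mathcal F_{t_k}$-measurable, and satisfy (a) and (b). Use $\upsilon_k$ to draw $(Z_k,H_{k+1})$ from $P(\theta_k,G_k+H_k;\cdot)$, and define $\zeta_k$ by \eqref{eq:identity}.

Condition on $(Z_0,\dots,Z_{k-1})$, which determines $\theta_k$. By (b), $H_k$ still has law $\mathcal N(0,\delta^2I)$. The increment of $B$ is independent of $\mathcal F_{t_k}$, so $G_k$ is independent of $H_k$ and is Gaussian with covariance $\gamma^2\tilde\sigma\tilde\sigma^\top(\theta_k)=\Cov J(\theta_k,Z)$. Hence $G_k+H_k$ has law $\nu_{\theta_k}$, and $(G_k+H_k,Z_k,H_{k+1})$ has the law of $(O,Z,H)$. This proves (c). Moreover, the conditional law of $(Z_k,H_{k+1})$ is the fixed product $\rho\otimes\mathcal N(0,\delta^2I)$, which gives (a) and (b) at the next step.
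\end{proof}

\subsection{One step}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
Let $G\sim\mathcal N(0,\Gamma)$ be independent of $H$. Peyre's inequality \cite{Pey} states that $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$. For the metric $\|\cdot\|_M$, it reads
\[
\W_M(J+H,G+H)\le2\sup\big\{\E\psi(J+H)-\E\psi(G+H):\ \psi\in C^1,\ \E\|\nabla\psi(G+H)\|^2_{M^{-1}}\le1\big\}.
\]
The density of $G+H$ is at least $\det(I+\Gamma)^{-1/2}\ge e^{-\Tr\Gamma/2}$ times that of $H$. An admissible $\psi$ therefore satisfies $\E\|\nabla\psi(H)\|_{M^{-1}}^2\le e^{\Tr\Gamma/2}$. By the Gaussian Poincar\'e inequality, $\E\psi(H)^2<\infty$.

For a tensor $\mathsf T$, let $\|\mathsf T\|_M$ be its Hilbert--Schmidt norm after $M^{1/2}$ has been applied to the first index. Let $\psi_j$ be the $j$-th derivative at $0$ of $x\mapsto\E\psi(x+H)$. Expanding $\psi$ and $M^{-1/2}\nabla\psi$ in Hermite polynomials gives
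\[
\E\psi(x+H)=\sum_{j\ge0}\frac{\ip{\psi_j}{x^{\otimes j}}}{j!},\qquad
\E\psi(H)^2=\sum_{j\ge0}\frac{\|\psi_j\|^2}{j!},\qquad
\E\|\nabla\psi(H)\|^2_{M^{-1}}=\sum_{j\ge1}\frac{\|\psi_j\|^2_{M^{-1}}}{(j-1)!}.
\]
The first series is dominated by $\|\psi(H)\|_2\,e^{\|x\|^2/2}$. This bound is integrable at $x=J$, and also at $x=G$ because $\|\Gamma\|<1$. So we can integrate term by term. The tensors $\mathsf T_j=\E J^{\otimes j}-\E G^{\otimes j}$ vanish for $j\le2$, and the Cauchy--Schwarz inequality yields
\[
\W_M^2(J+H,G+H)\le4e^{\Tr\Gamma/2}\sum_{j\ge3}\frac{\|\mathsf T_j\|_M^2}{j\cdot j!}
\le4e^{\Tr\Gamma/2}\sum_{j\ge3}\frac{2\|\E J^{\otimes j}\|_M^2+2\|\E G^{\otimes j}\|_M^2}{j\cdot j!}.
\]
For the first part, $\|\E J^{\otimes j}\|_M^2=\E[\ip{J}{MJ'}\ip{J}{J'}^{j-1}]$. For the second, the odd moments of $G$ vanish. By Wick's formula, $\E G^{\otimes 2i}$ is a sum of $(2i-1)!!$ tensors, each of squared norm $\Tr(\Gamma M\Gamma)(\Tr\Gamma^2)^{i-1}$. As $((2i-1)!!)^2\le(2i)!$, the Gaussian part of the sum is at most
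\[
\Tr(\Gamma M\Gamma)\sum_{i\ge2}\frac{(\Tr\Gamma^2)^{i-1}}{i}\le\Tr(\Gamma M\Gamma)\Tr\Gamma^2 .\qedhere
\]
\end{proof}

\subsection{General models}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\omega=\omega(\Lambda)$.

\emph{Step 1: the size of the buffer.} Set
\begin{equation}\label{eq:param}
b=\frac1{20}\min\Big\{\Lambda^{-1/4},\frac{\log(e/\Lambda)}{\gamma K}\Big\},\qquad a=\gamma Kb,\qquad\delta^2=\frac{R^2\gamma}{b}.
\end{equation}
Then $b^3\Lambda\le\Lambda^{1/4}/8000$ and $e^{5a}\le(e/\Lambda)^{1/4}$, so that
\begin{equation}\label{eq:b}
b^2\Lambda e^{5a}\le1/b\le20\,\omega .
\end{equation}
Fix $\theta$. Let $\hat J=J(\theta,Z)/\delta$, let $\Gamma$ be its covariance, and let $U=\ip{\hat J}{\hat J'}$. We have $\Tr\Gamma\le a$ and $\|\hat J\|^2\le4a$, hence $|U|\le4a$. The variable $U$ is a signed sum of four conditional expectations of $\gamma bR^{-2}\ip{\tilde g(\theta,Z)}{\tilde g(\theta,Z')}$. Therefore, for $r\ge1$,
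\begin{equation}\label{eq:U}
\|U\|_r\le4\gamma bR^{-2}\,\|\ip{\tilde g(\theta,Z)}{\tilde g(\theta,Z')}\|_r .
\end{equation}
In particular, $\E|U|^3\le64\gamma^2Kb^3\Lambda\le64/8000$, and $\Tr\Gamma^2=\E U^2\le1/2$. We apply Lemma~\ref{lem:onestep} with $M=I$. The series is at most $e^{4a}\E|U|^3$, and $(\Tr\Gamma^2)^2\le(\E U^2)^{3/2}\le\E|U|^3$. With \eqref{eq:b}, this gives
\begin{equation}\label{eq:wI}
w_I^2\le C\delta^2e^{5a}\gamma^2Kb^3\Lambda\le C\gamma^2\cdot\gamma KR^2\omega,\qquad
\delta^2\Tr A\le20q\,\gamma KR^2\omega .
\end{equation}
We also need the size of one step. Since $\|A\|_{\HS}^2\le qK$ and $\|\E\tilde g\tilde g^\top\|_{\HS}^2=\E\ip{\tilde g}{\tilde g'}^2$,
\begin{equation}\label{eq:disc}
\gamma^2\,\E\|\tilde g(\theta,Z)\|_A^2\le\gamma^2\sqrt{qK}\,R^2(K\Lambda/\gamma)^{1/3}\le\sqrt q\,\gamma KR^2\omega .
\end{equation}

\emph{Step 2: an It\^o process that follows SGD.} Take the coupling of Proposition~\ref{prop:coupling} with $M=I$, and solve \eqref{eq:sde} with its Brownian motion. The SGD recursion reads
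\[
\theta_{k+1}=\theta_k-\gamma\bar g(\theta_k)+J(\theta_k,Z_k)+J_k^\circ,
\]
where $J^\circ_k$ is the centered step of $g-\tilde g$. The $J^\circ_k$ are martingale increments for the filtration of the samples, and $\E\|J_k^\circ\|^2\le\gamma^2K\tau$. We store them in the process
\[
V_0=0,\qquad V_{k+1}=(I-\gamma F)V_k+J_k^\circ .
\]
Here $F=0$; another matrix $F$ will be used in Appendix~\ref{app:ls}. For $t\in[t_k,t_{k+1})$, define $\Psi_t=\theta_k+Q_t$, where
\[
Q_t=H_k-H_0-V_k-(t-t_k)\big(\bar g(\theta_k)-FV_k\big)+\sqrt\gamma\,\tilde\sigma(\theta_k)(B_t-B_{t_k}).
\]
The process $\Psi$ is adapted, and $\Psi_0=\theta_0$. Its jump at time $t_{k+1}$ is $J(\theta_k,Z_k)+H_{k+1}-G_k-H_k$, which equals $\zeta_k$ by \eqref{eq:identity}. Hence $\Delta=\Theta-\Psi$ starts from $0$, jumps by $-\zeta_k$ at $t_{k+1}$, and satisfies on $(t_k,t_{k+1})$
\begin{equation}\label{eq:Delta}
d\Delta_t=-\big(\bar g(\Theta_t)-\bar g(\theta_k)+FV_k\big)dt+\sqrt\gamma\big(\sigma(\Theta_t)-\tilde\sigma(\theta_k)\big)dB_t .
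\end{equation}
Note that $\Theta_t-\theta_k=\Delta_t+Q_t$ and that $\E\|(\sigma-\tilde\sigma)(\theta_k)\|_{\HS}^2\le K\tau$. For $0\preceq F\preceq I$ commuting with $A$, the bounds \eqref{eq:wI} and \eqref{eq:disc} and the inequality $\|g\|_A^2\le2\|\tilde g\|_A^2+2\|g-\tilde g\|^2$ give
\begin{equation}\label{eq:Q}
\E\|Q_t\|_A^2\le C\big(\gamma K(R^2\omega+\tau)+\E\|V_k\|_A^2\big).
\end{equation}

\emph{Step 3: Gronwall's lemma.} As $F=0$, we have $\E\|V_k\|^2\le T\gamma K\tau$ for $k\le T/\gamma$. We integrate \eqref{eq:Delta}, using \eqref{eq:siglip} and \eqref{eq:H}, and we bound the sum of the at most $T/\gamma$ jumps by the triangle inequality. For $t\le T$, this gives
\[
\E\|\Delta_t\|^2\le3(T+2)\int_0^t\E\|\Delta_s+Q_s\|_A^2\,ds+6T\gamma K\tau+3T^2\,\frac{w_I^2}{\gamma^2}.
\]
By \eqref{eq:wI}, \eqref{eq:Q} and Gronwall's lemma, $\E\|\Delta_t\|^2\le C\gamma K(R^2\omega+\tau)$. The result follows from $\Theta_{t_k}-\theta_k=\Delta_{t_k}+Q_{t_k}$.
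\end{proof}

\subsection{The criterion}\label{app:criterion}

For a square-integrable $\psi(Z)\in\R^q$, the Cauchy--Schwarz inequality and $\Sigma\preceq I$ give $\|\E[X\psi^\top]\|^2\le\E|\psi|^2$. Under Assumption~\ref{ass}, we therefore have
\begin{equation}\label{eq:lip}
\|\bar g(\theta)-\bar g(\theta')\|\le\|\theta-\theta'\|_\Sigma,\qquad
\E\|g(\theta,Z)-g(\theta',Z)\|^2\le K\|\theta-\theta'\|_\Sigma^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}\textup{(i)} and of \eqref{eq:taulsq}]
By \eqref{eq:lip}, condition \eqref{eq:H} holds with $A=\Sigma\otimes I_q$, and $\Tr A\le qK$. Let $\tilde\phi$ be the projection of $\phi$ on the ball of radius $R$, and let $\tilde g=x\tilde\phi^\top$. Then $\|\tilde g\|^2\le R^2K$ and $|\ip{\tilde g}{\tilde g'}|\le R^2|\ip{X}{X'}|$. Theorem~\ref{thm:general} applies with $\tau=\tau_R$, which proves (i).

For least squares, let $v_k=\theta_k-\theta_0$, and let $r=\ip{v_k}{X_k}+\phi_0(Z_k)$ be the current residual. As $\gamma K\le1$,
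\[
\|v_{k+1}\|^2\le\|v_k\|^2-2\gamma r\big(r-\phi_0(Z_k)\big)+\gamma r^2\le\|v_k\|^2+\gamma\,\phi_0(Z_k)^2 .
\]
So $\|v_k\|^2\le T$ for $k\le T/\gamma$, and \eqref{eq:taulsq} follows.
\end{proof}

The lower bounds use a short time window, on which the coefficients can be frozen. For an integer $1\le m\le K$, put
\[
h=\gamma m,\qquad\beta=\gamma^2Km,\qquad\text{so that}\qquad h\le\gamma K,\qquad h^2\le\beta\le(\gamma K)^2 .
\]

\begin{lemma}\label{lem:freeze}
Assume that $|\phi_0|\le1$. Let $\theta^\circ_j=\theta_0-\gamma\sum_{i<j}g(\theta_0,Z_i)$ and $\Theta^\circ_t=\theta_0-t\bar g(\theta_0)+\sqrt\gamma\,\sigma(\theta_0)B_t$. Then
\[
\E\|\theta_m-\theta_m^\circ\|^2+\E\|\Theta_h-\Theta_h^\circ\|^2\le C\beta^2 .
\]
\end{lemma}

\begin{proof}
Since $\|\bar g(\theta_0)\|\le1$ and $\E\|g(\theta_0,Z)\|^2\le K$, we have $\E\|\theta^\circ_j-\theta_0\|^2\le2\beta$ for $j\le m$. Split $\theta_j-\theta_j^\circ$ into its drift and martingale parts. By \eqref{eq:lip},
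\[
\E\|\theta_j-\theta_j^\circ\|^2\le2\gamma^2(m+K)\sum_{i<j}\E\|\theta_i-\theta_0\|^2\le8\gamma^2K\sum_{i<j}\big(\E\|\theta_i-\theta_i^\circ\|^2+2\beta\big).
\]
Gronwall's lemma gives the bound $16\beta^2e^{8\beta}$. The computation for the SDE is the same, with integrals in place of sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}\textup{(ii)}]
Let $\lambda=\Lambda/(\gamma K)\in(0,1]$, and let $\varepsilon=\varepsilon(\kappa,q)$ be small. If $\varepsilon\lambda^4K<1$, then $\Lambda^4\le\lambda^4\gamma K<\gamma/\varepsilon$, and the claim is trivial with $c\le\varepsilon^2$. Otherwise, take $m=\lfloor\varepsilon\lambda^4K\rfloor\ge1$.

Let $S=\gamma\sum_{i<m}(g(\theta_0,Z_i)-\bar g(\theta_0))$, and let $\mathsf G$ be a centered Gaussian matrix with the same covariance. By Lemma~\ref{lem:freeze},
\begin{equation}\label{eq:red}
\W_\Sigma(\theta_m,\Theta_h)\ge\W_\Sigma(S,\mathsf G)-C\beta .
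\end{equation}
Couple $S$ and $\mathsf G$ optimally, and take an independent input $X'$. Set $u=S^\top X'$ and $v=\mathsf G^\top X'$, so that $\E|u-v|^2=\W_\Sigma^2(S,\mathsf G)$. We compare the fourth moments of $u$ and $v$.

Given $X'$, the vector $u$ is a sum of $m$ independent copies of
\[
y=\gamma\big(\phi_0\ip{X}{X'}-\E[\phi_0\ip{X}{X'}\,|\,X']\big),
\]
and $v$ is distributed as a sum of $m$ independent copies of a Gaussian vector $y_G$ with the same covariance as $y$. We have $|y|\le2\gamma K$ and $\E[|y|^2|X']\le\gamma^2K$. Rosenthal's inequality gives $\E|u|^6+\E|v|^6\le C(\gamma K)^4\beta$. Hence
\[
\E|u|^4-\E|v|^4\le4\,\E\big[|u-v|\max(|u|,|v|)^3\big]\le C(\gamma K)^2\sqrt\beta\;\W_\Sigma(S,\mathsf G).
\]
On the other hand, expand the two fourth powers. The terms whose four indices are not all equal depend only on the covariance, and they cancel. So the left-hand side equals $m(\E|y|^4-\E|y_G|^4)$. We have $\E|y_G|^4\le3\gamma^4K^2$. The conditional mean in the definition of $y$ has norm at most $\sqrt K$, and $\E[|\phi_0|^4|X]\ge\kappa^4$. Therefore
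\[
\E|y|^4\ge\tfrac18\gamma^4\kappa^4\,\E\ip{X}{X'}^4-\gamma^4K^2,\qquad
\E\ip{X}{X'}^4\ge\frac{(\E|\ip{X}{X'}|^3)^2}{\E\ip{X}{X'}^2}\ge\lambda^2K^3 .
\]
It follows that
\[
\E|u|^4-\E|v|^4\ge\beta(\gamma K)^2\Big(\frac{\kappa^4\lambda^2}8-\frac4K\Big)\ge\beta(\gamma K)^2\,\frac{\kappa^4\lambda^2}{16},
\]
because $1/K\le\varepsilon\lambda^4$ and we may assume $\varepsilon\le\kappa^4/64$. We obtain $\W_\Sigma(S,\mathsf G)\ge c\lambda^2\sqrt\beta$, with $c$ independent of $\varepsilon$. Since $\sqrt\beta\le\sqrt\varepsilon\lambda^2$, the error term in \eqref{eq:red} is at most half of this bound when $\varepsilon$ is small. Finally $h\le1\le T$, so
\[
\Err_T^\circ\ge c\,\frac{\lambda^4\beta}{\gamma K}\ge c\,\lambda^8\gamma K\ge c\,\Lambda^8 .\qedhere
\]
\end{proof}

The equivalence at the end of Theorem~\ref{thm:criterion} follows from (i), by passing to the limit along the sequence and then letting $R\to\infty$, and from (ii).

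\section{SGD on the training loss: proofs of Section~\ref{sec:training}}\label{app:training}

\subsection{The lower bound}
Let $\mathcal S_m$ be the set of matrices $\sum_{j=1}^mx_{i_j}c_j^\top$, with arbitrary indices $i_j$ and vectors $c_j\in\R^q$. For every $k$, we have $\theta_{k+m}-\theta_k\in\mathcal S_m$. We write $\dist_\Sigma$ for the distance associated with $\|\cdot\|_\Sigma$.

\begin{lemma}\label{lem:span}
Let $\varepsilon>0$ be small enough, depending on $\kappa$ and $q$. Assume that $m=\lfloor\varepsilon K/\ell\rfloor\ge1$. Let $\mathsf G$ be a centered Gaussian matrix with $\Cov(\Sigma^{1/2}\mathsf G)\preceq m\gamma^2I$ and $\E\|\mathsf G\|_\Sigma^2\ge\frac34\kappa^2\beta$. Then, for every fixed matrix $v$,
\[
\E\dist_\Sigma(\mathsf G+v,\mathcal S_m)^2\ge\kappa^2\beta/2 .
\]
\end{lemma}

\begin{proof}
The set $\Sigma^{1/2}(\mathcal S_m+\R v)$ is a union of at most $\mathsf N=(e(n+m)/m)^m$ subspaces, each of dimension at most $r=mq+1$. If $P$ is the orthogonal projection on one of them, then
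\[
\E\exp\Big(\frac{\|P\Sigma^{1/2}\mathsf G\|^2}{4m\gamma^2}\Big)\le2^{r/2}.
\]
Summing over $P$ and using Jensen's inequality, we get $\E\max_P\|P\Sigma^{1/2}\mathsf G\|^2\le4m\gamma^2(\log\mathsf N+r)$. The function $m\mapsto m\log(e(n+m)/m)$ is increasing, so
\[
\log\mathsf N\le\frac{\varepsilon K}\ell\Big(1+\log\frac{(1+n/K)\,\ell}{\varepsilon}\Big)\le\varepsilon K\big(3+\log(1/\varepsilon)\big).
\]
Also $r\le(q+1)\varepsilon K$. For small $\varepsilon$, it follows that $\E\max_P\|P\Sigma^{1/2}\mathsf G\|^2\le\kappa^2\beta/4$. We conclude with
\[
\dist_\Sigma(\mathsf G+v,\mathcal S_m)^2\ge\|\mathsf G\|_\Sigma^2-\max_P\|P\Sigma^{1/2}\mathsf G\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:training}]
Take $\varepsilon\le\kappa^2/4$ and $m$ as in Lemma~\ref{lem:span}, and take $c\le\varepsilon$. Then $m\ge1$ and $K\ge4/\kappa^2$. Let $\mathsf G=\sqrt\gamma\,\sigma(\theta_0)B_h$, whose covariance is $m\gamma^2\Cov g(\theta_0,Z)$. Since $|\phi_0|\le1$ and $\Sigma\preceq I$, we have $\Cov(\Sigma^{1/2}\mathsf G)\preceq m\gamma^2I$ and
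\[
\E\|\mathsf G\|_\Sigma^2=m\gamma^2\big(\E[|\phi_0|^2\|X\|_\Sigma^2]-\|\bar g(\theta_0)\|_\Sigma^2\big)\ge m\gamma^2(\kappa^2K-1)\ge\tfrac34\kappa^2\beta .
\]
Apply Lemma~\ref{lem:span} with $v=-h\bar g(\theta_0)$, and then Lemma~\ref{lem:freeze}. This gives
\[
\big(\E\dist_\Sigma(\Theta_h-\theta_0,\mathcal S_m)^2\big)^{1/2}\ge\kappa\sqrt{\beta/2}-C\beta\ge\kappa\sqrt\beta/2,
\]
where the last step uses $\beta\le\varepsilon$, with $\varepsilon$ small. As $\theta_m-\theta_0\in\mathcal S_m$, we obtain $\W_\Sigma^2(\theta_m,\Theta_h)\ge\kappa^2\beta/4$. Therefore $\Err^\circ_T\ge\kappa^2\gamma m/4\ge\kappa^2\varepsilon\gamma K/(8\ell)$.
\end{proof}

\subsection{Gaussian designs}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
With probability tending to one,
\[
\Sigma\preceq I,\qquad\max_i\|x_i\|^2\le d,\qquad\Tr\Sigma\ge\frac d{10},\qquad\frac1{n^2}\sum_{i\ne j}\ip{x_i}{x_j}^4\le d^{5/2}.
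\]
The first three properties are standard Gaussian estimates \cite[Chapters 3 and 7]{Ver}. The last one follows from Markov's inequality, since $\E\ip{x_1}{x_2}^4\le d^2$. On this event, Assumption~\ref{ass} holds, and $\E\|X\|_\Sigma^2=\Tr\Sigma^2\ge d/100$. Theorem~\ref{thm:training} then gives the lower bounds.

On the same event, $\E\ip{X}{X'}^4\le d^4/n+d^{5/2}$, so that
\[
\Lambda\le\Lambda_\infty\le\sqrt{d/n}+d^{-1/4}\le2(d/n)^{1/(4\alpha)} .
\]
As $\Lambda\le1$, this gives $\log(e/\Lambda)\ge c\ell$ and $\omega(\Lambda)\le C/\ell$. Part (i) follows from Theorem~\ref{thm:criterion}(i).

For (ii), fix $R\ge2$, and let $\mathsf X\in\R^{n\times d}$ be the design matrix. Let $\chi(v)$ be the Euclidean distance from $\mathsf Xv$ to the cube $[-(R-1),R-1]^n$. By \eqref{eq:taulsq}, $\tau_R\le\frac1n\sup_{\|v\|^2\le T}\chi(v)^2$. The function $\chi$ is convex. The ball of radius $\sqrt T$ lies in the convex hull of at most $5^d$ points of norm $2\sqrt T$, obtained by dilating a $\frac12$-net of the unit sphere. At each of these points, $\E\chi(v)^2\le Cne^{-cR^2}$, and $\chi(v)$ is a $2\sqrt T$-Lipschitz function of $\mathsf X$. By Gaussian concentration and a union bound, with probability at least $1-5^de^{-2d}$,
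\[
\tau_R\le C\big(e^{-cR^2}+d/n\big).
\]
Take for $R^2$ a large multiple of $\log(e\ell)$. Then $\tau_R\le C/\ell$, and Theorem~\ref{thm:criterion}(i) gives $\Err_T\le C\log(e\ell)/\ell$.
\end{proof}

\section{Least squares in the long run: proofs of Section~\ref{sec:ls}}\label{app:ls}

\subsection{Moments of SGD}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $P_j=I-\gamma X_jX_j^\top$. Since $\gamma K\le1$, we have $\|P_jv\|^2\le\|v\|^2-\gamma\ip{X_j}{v}^2$. Telescoping gives, surely and for every $x$,
\begin{equation}\label{eq:energy}
\gamma\sum_{j\ge0}\ip{X_j}{P_{j-1}\cdots P_0x}^2\le\|x\|^2 .
\end{equation}
We have
\[
\theta_k-\theta_*=P_{k-1}\cdots P_0(\theta_0-\theta_*)+\gamma\sum_{j<k}P_{k-1}\cdots P_{j+1}\,\xi_jX_j .
\]
The first term has norm at most $\|\theta_0-\theta_*\|$, which accounts for the supremum in the statement. For the second term, reverse the order of the samples. Its inner product with $X$ then has the law of
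\[
\mathsf M=\gamma\sum_{j<k}\xi_j\ip{X_j}{v_j},\qquad v_j=P_{j-1}\cdots P_0X .
\]
Given $X$, this is a martingale, because $\E[\xi_jX_j]=0$. By H\"older's inequality and \eqref{eq:energy}, its quadratic variation satisfies
\[
[\mathsf M]^{p/2}\le(\gamma K)^{p/2-1}\,\gamma^2\sum_{j<k}|\xi_j|^p\ip{X_j}{v_j}^2 .
\]
Condition on $Z_j=(x,y)$. Reversing the order of $P_0,\dots,P_{j-1}$, we find that the conditional mean of $\ip{x}{v_j}^2$ is $\E\|P_{j-1}\cdots P_0x\|_\Sigma^2$. By \eqref{eq:energy}, these quantities sum over $j$ to at most $K/\gamma$. Hence $\E[\mathsf M]^{p/2}\le(\gamma K)^{p/2}\,\E|\xi|^p$. Burkholder's inequality \cite{Bur}, namely $\|\mathsf M\|_p\le(p-1)\|[\mathsf M]^{1/2}\|_p$ for $p\ge2$, completes the proof.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ls}\textup{(i)} and \textup{(ii)}]
Write $\omega=\omega(\Lambda_\infty)$. We may assume that $0<\mathsf R_p<\infty$. Truncate the residual at the level $R=\mathsf R_p\,\omega^{-1/p}$, as in Appendix~\ref{app:criterion}. By Lemma~\ref{lem:moments}, the residual at $\theta_k$ has $L^p$ norm at most $\mathsf R_p$ for all $k$. We can therefore take
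\[
\tau=\mathsf R_p^pR^{2-p}=R^2\omega=\mathsf R_p^2\,\omega^{1-2/p},
\]
uniformly in time. Define $b,a,\delta$ by \eqref{eq:param}, with $\Lambda_\infty$ in place of $\Lambda$. Since $\Lambda\le\Lambda_\infty$, Step 1 of Appendix~\ref{app:general} remains valid with $A=\Sigma$.

\emph{Step 1: the transport cost for $M=\Sigma^{-1}$.} The truncated residual is bounded by $R$, so $\Gamma\preceq\gamma b\,\Sigma$. We bound the terms
\[
\mathsf t_j=\E[\ip{\hat J}{M\hat J'}U^{j-1}]=\|\E\hat J^{\otimes j}\|_M^2
\]
of Lemma~\ref{lem:onestep} in two ways. First, $\|\E[M^{1/2}\hat J\psi]\|^2\le\gamma b\,\E\psi^2$ for every scalar variable $\psi$. Summing this over the entries $\psi$ of $\hat J^{\otimes(j-1)}$ gives
\[
\mathsf t_j\le\gamma b\,(4a)^{j-1}=16\gamma b^3(\gamma K)^2(4a)^{j-3}.
\]
Second, $\E\ip{\hat J}{M\hat J'}^2=\|M^{1/2}\Gamma M^{1/2}\|_{\HS}^2\le(\gamma b)^2d$. By the Cauchy--Schwarz inequality and \eqref{eq:U},
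\[
\mathsf t_j\le\gamma b\sqrt d\,(4a)^{j-3}\|U\|_4^2\le16\gamma b^3\,\gamma^2\sqrt{d\,\E\ip{X}{X'}^4}\,(4a)^{j-3}.
\]
Taking the minimum, $\mathsf t_j\le16\gamma^2Kb^3\Lambda_\infty(4a)^{j-3}$.

For the Gaussian term of the lemma, $\Tr(\Gamma M\Gamma)\le\gamma b\Tr\Gamma\le\gamma ba$. Moreover $\Tr\Gamma^2\le\gamma^2b^2\Tr\Sigma^2\le\gamma Kb^2\Lambda_\infty$, because $\Tr\Sigma^2$ is at most $K^2$ and at most $(\E\ip{X}{X'}^4)^{1/2}$. Lemma~\ref{lem:onestep} and \eqref{eq:b} now give
\begin{equation}\label{eq:wM}
w_M^2\le C\delta^2e^{5a}\gamma^2Kb^3\Lambda_\infty\le C\gamma^2\cdot\gamma K\tau .
\end{equation}

\emph{Step 2: the energy estimate.} Use Proposition~\ref{prop:coupling} with $M=\Sigma^{-1}$, and the processes $V,Q,\Delta$ of Appendix~\ref{app:general} with $F=\Sigma$. Since $(I-\gamma\Sigma)^2\preceq I-\gamma\Sigma$,
\[
\E\|V_{k+1}\|^2\le\E\|V_k\|^2-\gamma\,\E\|V_k\|_\Sigma^2+\gamma^2K\tau,
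\]
and so $\sum_{k<N}\E\|V_k\|_\Sigma^2\le N\gamma K\tau$. Set
\[
\epsilon_k=\gamma K\tau+\E\|V_k\|_\Sigma^2+\sup_{t\in[t_k,t_{k+1})}\E\|Q_t\|_\Sigma^2 .
\]
By \eqref{eq:Q}, $\sum_{k<N}\epsilon_k\le CN\gamma K\tau$.

On $(t_k,t_{k+1})$, the drift in \eqref{eq:Delta} is $-\Sigma(\Delta_t+Q_t+V_k)$. By It\^o's formula, \eqref{eq:siglip}, \eqref{eq:lip} and $\gamma K\le1$,
\begin{align*}
\frac d{dt}\E\|\Delta_t\|^2&\le-2\,\E\ip{\Delta_t}{\Sigma(\Delta_t+Q_t+V_k)}+\tfrac54\,\E\|\Delta_t+Q_t\|_\Sigma^2+5\gamma K\tau\\
&\le-\tfrac12\,\E\|\Delta_t\|_\Sigma^2+C\epsilon_k .
\end{align*}
On the same interval,
\[
\E[\Delta_t\,|\,\mathcal F_{t_k}]=e^{-(t-t_k)\Sigma}\Delta_{t_k}-\int_{t_k}^te^{-(t-s)\Sigma}\,\Sigma\,\E[Q_s+V_k\,|\,\mathcal F_{t_k}]\,ds .
\]
As $\gamma\Sigma\preceq I$, this shows that $\E\|\Delta_{t_k}\|_\Sigma^2\le C(\E\|\Delta_t\|_\Sigma^2+\epsilon_k)$. Hence, for a universal $c_0>0$,
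\[
\E\|\Delta_{t_{k+1}-}\|^2-\E\|\Delta_{t_k}\|^2\le-2c_0\gamma\,\E\|\Delta_{t_k}\|_\Sigma^2+C\gamma\epsilon_k .
\]
At a jump time, $\Delta_{t_k-}=\Delta_{t_k}+\zeta_{k-1}$. Therefore
\[
\E\|\Delta_{t_k}\|^2-\E\|\Delta_{t_k-}\|^2\le2\,\E\big[\|\Delta_{t_k}\|_\Sigma\|\zeta_{k-1}\|_{\Sigma^{-1}}\big]\le c_0\gamma\,\E\|\Delta_{t_k}\|_\Sigma^2+\frac{w_M^2}{c_0\gamma}.
\]
We sum these inequalities from time $0$, where $\Delta_0=0$, up to time $t_N-$. With \eqref{eq:wM}, this yields
\[
\sum_{k<N}\E\|\Delta_{t_k}\|_\Sigma^2\le C\sum_{k<N}\Big(\epsilon_k+\frac{w_M^2}{\gamma^2}\Big)\le CN\gamma K\tau .
\]
Since $\Theta_{t_k}-\theta_k=\Delta_{t_k}+Q_{t_k}$, part (i) follows.

For (ii), take $\theta_0=\theta_*$, so that $\mathsf R_p=p\|\xi\|_p$. The sequence $\W_\Sigma^2(\theta_k,\Theta_{t_k})$ converges to $\W_\Sigma^2(\pi_*,\rho_*)$, and its Ces\`aro means are bounded by (i).
\end{proof}

\subsection{The lower bound}

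\begin{proof}[Proof of Theorem~\ref{thm:ls}\textup{(iii)}]
Take $\varepsilon$ and $m$ as in Lemma~\ref{lem:span}, and assume that $\gamma K\le\kappa^2/200$. We have $\|\sigma(\theta)\|_{\HS}^2\le K(\|\theta-\theta_*\|_\Sigma^2+\E\xi^2)$. It\^o's formula at stationarity then gives $\int\|\theta-\theta_*\|_\Sigma^2\,d\rho_*\le\gamma K$. Write
\[
\Theta_{t_k+h}-\Theta_{t_k}=\mathsf G_k+\mathsf D_k,\qquad\mathsf G_k=\sqrt\gamma\,\sigma(\theta_*)(B_{t_k+h}-B_{t_k}).
\]
Since $\bar g(\theta_*)=0$, the bounds \eqref{eq:lip} show that, for all large $k$,
\[
\E\|\mathsf D_k\|^2\le2(h+\gamma K)\int_{t_k}^{t_k+h}\E\|\Theta_s-\theta_*\|_\Sigma^2\,ds\le5\beta\gamma K\le\frac{\kappa^2\beta}{40}.
\]
The covariance of $\mathsf G_k$ is $m\gamma^2\E[\xi^2XX^\top]$. So $\mathsf G_k$ has the law of a sum of two independent Gaussian vectors, corresponding to the events $\{|\xi|\le1\}$ and $\{|\xi|>1\}$. The first satisfies the hypotheses of Lemma~\ref{lem:span}, and we condition on the second, which plays the role of $v$. For large $k$, we obtain
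\[
\E\dist_\Sigma(\Theta_{t_{k+m}}-\Theta_{t_k},\mathcal S_m)^2\ge\kappa^2\beta\Big(\frac1{\sqrt2}-\frac1{\sqrt{40}}\Big)^2\ge\frac{\kappa^2\beta}4 .
\]
This inequality only involves the law of $\Theta$, and $\theta_{k+m}-\theta_k\in\mathcal S_m$. Under any coupling, it follows that
\[
\E\|\theta_k-\Theta_{t_k}\|_\Sigma^2+\E\|\theta_{k+m}-\Theta_{t_{k+m}}\|_\Sigma^2\ge\frac{\kappa^2\beta}8
\]
for all large $k$. Averaging over $k$, the lower limit in the statement is at least $\kappa^2\beta/16\ge\kappa^2\varepsilon(\gamma K)^2/(32\ell)$.
\end{proof}

\end{document}
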